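# Optimal Disaggregation of Network Growth: A Sharp Memory Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the links of a network are aggregated into one snapshot, their order is discarded. We determine how much of that order can be inferred for stationary linear preferential attachment with decaying degrees and a constant rate of spontaneous activity. The process has $n$ nodes and a memory of $M=n^{\mu+o(1)}$ events, and the snapshot merges $T=n^{\tau+o(1)}$ events, where $0<\mu<1<\tau$. There is a sharp threshold, on the scale of exponents, at $T=M(n/M)^{2-1/\rho}$. Here $\rho$ is the maximum subgraph density of an explicit sparse random graph. Below the threshold, a positive fraction of the events can be sorted to within $O(M)$ steps, up to a reversal of time. Above it, no estimator orders pairs of events asymptotically better than chance. Outside a countable set of exponents $\tau$, we obtain the exact limit of the best achievable rank correlation with the true timeline. The results are information-theoretic: we do not claim that the optimal estimator is efficient.**

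***Index Terms*—Temporal networks, Timeline reconstruction, Preferential attachment, Phase transitions**

## I. Introduction

Network events are usually stored in windows, and the choice of window affects the analyses that follow [4]. DiTursi, Kaminski and Bogdanov [1] proposed to undo an overly coarse window by *disaggregation*, which uses a model of the process to restore the order of simultaneous-looking events. They place models on a continuum from short to long memory, prove that maximum-likelihood disaggregation is NP-hard, and give heuristics. In their network growth experiments, recovery deteriorates once too much temporal information is removed. An experiment cannot tell whether the heuristic or the data is at fault. *How coarse can the temporal resolution be before the timeline is lost, and how much of it survives until then?*

We answer both questions for a stationary version of their decaying-degree growth model with linear attachment. In this model a node is active in *bursts*: it appears spontaneously, attracts links while it is remembered, and fades. If each node had only one burst, links that share a node would be close in time. In a long window, however, each node has polynomially many unrelated bursts, so a shared node says almost nothing.

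The timeline nevertheless survives far into this regime. For example, let one tenth of the link endpoints be spontaneous, and let $M=n^{1/4}$. Our results show that a positive fraction of a window of $n^{1.59}$ events can be sorted, although a typical node takes part in about $n^{0.59}$ bursts. In a window of $n^{1.76}$ events, no method beats guessing.

Our contributions, all for the model of Section II, are as follows:

- **Threshold:** We find the critical window length as a function of the memory length (Corollary 1).
- **Exact accuracy:** We compute the optimal limit of the net decision rate, the accuracy measure of [1], up to time reversal and outside countably many exponents (Theorem 1).
- **Resolution:** We show that the recoverable events can be sorted globally, to within a constant number of memory lengths (Theorem 2).

The proof has two parts. First, any two typical histories with the same snapshot nearly agree on the order of their dense parts. Second, a conservation law for entropy shows that these dense parts account for all the temporal information in the snapshot.

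## II. Preliminaries: The Network Process Model

Logarithms are natural, and "whp" means with probability tending to one as $n\to\infty$. Constants $C$ depend only on the fixed model parameters.

**Growth with decaying memory.** Fix $\varepsilon\in(0,1)$. Let $M$ be an integer and let $(w_\ell)_{\ell\ge1}$ be a probability vector such that
$$w_\ell\le \frac CM e^{-\ell/M}\ \text{ for all }\ell,\qquad w_\ell\ge \frac{c_L}{M}\ \text{ for }\ell\le LM, \tag{1}$$
where $c_L>0$ is a constant for each $L$. Exponential decay at rate $\lambda=1/M$ is the main example.

At each time $t\in\mathbb Z$, an *event* creates an undirected link $e_t$ on the node set $[n]$. Loops and repeated links are allowed. Each of the event's two *ends* acts independently:

- With probability $\varepsilon$ it is *spontaneous* and takes a uniformly random node.
- Otherwise it draws a lag $\ell$ from $w$ and copies the node at a uniformly chosen end of event $t-\ell$.

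Chains of copies terminate almost surely, so this defines a stationary process. A copying end selects a node in proportion to its time-decayed degree. This is the rule in Eq. (1) of [1] with exponent $\alpha=1$, taken one link at a time, with spontaneous choices added so that inactive nodes can enter.

**Bursts.** A *burst* consists of a spontaneous end, called its root, and all ends that descend from it by copying. The *age* of an end is the time elapsed since its root. The *burst graph* $\Gamma$ has bursts as vertices and events as edges. Given $\Gamma$, the nodes carried by the bursts are independent and uniform.

For a finite set $F$ of events, we write

- $v(F)$ for the number of bursts it touches,
- $\nu(F)$ for the number of nodes it touches,
- $c(F)$ for its number of connected components in $\Gamma$.

The function $v$ is submodular. The difference $v-\nu$ is nonnegative and nondecreasing in $F$. For a time interval $J$, put
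$$\Psi_J(x)=\max_{F\subseteq J}\,\bigl(x|F|-v(F)\bigr).$$

**Balanced loads.** We use the following published facts [5], [6]. The vertices of a finite graph have *balanced loads* $y_u\in[0,\deg u]$ satisfying
$$\sum_u(y_u-r)_+=\max_S\bigl(|E(S)|-r|S|\bigr)\qquad(r\ge0).$$
If finite graphs converge locally to a unimodular Galton–Watson tree of finite mean degree, then their empirical load distributions converge weakly to a law determined by that tree [5, Theorem 1].

Let $\mathcal L$ be this law when the degree $D$ is the total size of a Poisson$(1-\varepsilon)$ branching process, so that $\mathbb ED=1/\varepsilon$. Define
$$\Psi(x)=2\varepsilon\int(xy-1)_+\,\mathcal L(dy),\qquad \rho=\sup\operatorname{supp}\mathcal L .$$
Then $\Psi$ is convex and vanishes exactly on $(-\infty,1/\rho]$. The mean load is $\mathbb ED/2$, so $\rho\ge1/(2\varepsilon)$. Both $\Psi$ and $\rho$ depend only on $\varepsilon$.

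Two further descriptions are not needed in the proofs. By [5, Theorem 3], $\rho$ is the limiting maximum subgraph density of the configuration model with degree law $D$. By [5, Theorem 2], for $x>0$,
$$\Psi(x)=\max\Bigl\{x\,\mathbb P(\xi_1+\xi_2>1)-2\varepsilon\,\mathbb P(\xi_1+\dots+\xi_D>1/x)\Bigr\}.$$
The maximum is over i.i.d. $\xi_i$ that have the same law as $1-1/x+\xi_1+\dots+\xi_{\hat D}$ clipped to $[0,1]$, where $\hat D+1$ is the size-biased version of $D$.

**Lemma 1.** (a) For a given end, the size of its burst and its age divided by $M$ have exponential tails, uniformly in $M$.

(b) For fixed $g$, a given event lies on a cycle of $\Gamma$ of length at most $g$ with probability $o(1)$ as $M\to\infty$.

(c) If $M\to\infty$ and $|J|/M\to\infty$, then
$$\frac{\mathbb E\Psi_J(x)}{|J|}\to\Psi(x),\qquad \frac{\mathbb E c(J)}{|J|}\to\Psi(1)-1+2\varepsilon .$$

*Proof.* (a) The age is a sum of a geometric number of independent lags, so (1) gives its tail.

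Now follow a burst forward from its root, and let $S_t$ be its size at time $t$. The conditional probabilities with which ends up to time $t$ join it sum to at most $(1-\varepsilon)S_t$. The exponential supermartingale for sums of indicators therefore gives
$$\mathbb E\exp\bigl([u-(1-\varepsilon)(e^u-1)]S_t\bigr)\le e^u .$$
The bracket is positive for small $u>0$, and we let $t\to\infty$. By stationarity, the burst of a given end has the size-biased law of the resulting total size.

(b) Explore $\Gamma$ from the event, revealing the parent and children of each end encountered. Suppose that boundedly many ends have been revealed. The unrevealed children of the next end are given by independent indicators, each of mean $O(1/M)$, with total mean $1-\varepsilon+O(1/M)$. The chance that a newly found end shares its event with another discovered end is $O(1/M)$.

Thus offspring numbers are asymptotically independent and Poisson$(1-\varepsilon)$, and no cycle closes. The bursts entered by the exploration have asymptotically independent sizes, each with the size-biased law of $D$. The local limit is therefore the edge-rooted Galton–Watson tree used to define $\mathcal L$.

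(c) A neighborhood of fixed radius spans $O(M)$ time in probability, so restriction to $J$ does not change the limit. Weighting ends by inverse degree gives the vertex-rooted limit and $\mathbb Ev(J)/|J|\to2\varepsilon$.

Apply the load convergence theorem to disjoint unions of many independent copies of the graph on $J$, after deleting the vanishing fraction of loops and repeated edges. The loads are uniformly integrable by (a). This gives the first limit.

Finally, $\Psi_J(1)$ equals $|J|-v(J)$ plus the number of tree components. By (b), the expected number of other components is at most $|J|/g+o(|J|)$ for every $g$. ∎

## III. Problem Formulation and Analysis

### A. Statistical disaggregation

Let $\pi$ be a uniform permutation of $[T]$, independent of the process. The *snapshot* is the shuffled list
$$Y=(e_{\pi(1)},\dots,e_{\pi(T)}).$$
Entry $i$ has true time $\pi(i)$. Neither the times nor the bursts are observed.

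**Definition 1.** An *estimator* is a possibly randomized rule that knows the model, reads $Y$, and assigns a time step $s_i$ to each entry, with ties allowed. Its *net decision rate* is
$$R=\binom T2^{-1}\sum_{i<j}\operatorname{sgn}(s_j-s_i)\operatorname{sgn}\bigl(\pi(j)-\pi(i)\bigr).$$

This is the fraction of pairs ordered correctly minus the fraction ordered incorrectly, as in [1, Section V-B]. We allow one global reversal of time and therefore study $|R|$.

From now on, fix $0<\mu<1<\tau$ and let
$$M=n^{\mu+o(1)},\qquad T=n^{\tau+o(1)},\qquad a=\frac{2-\mu-\tau}{1-\mu}<1 . \tag{2}$$
Thus $T/M=(n/M)^{2-a+o(1)}$.

**Theorem 1.** Assume (1) and (2), and suppose that $\Psi$ is differentiable at $a$. Then every estimator satisfies $|R|\le\Psi'(a)+o(1)$ whp, and some estimator satisfies $|R|\to\Psi'(a)$ in probability.

Since $\Psi$ is convex, the hypothesis excludes at most countably many $\tau$ for each $\varepsilon$ and $\mu$. The threshold itself needs no such hypothesis.

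**Corollary 1.** Assume (1) and (2), and let $\tau_\star=\mu+(1-\mu)(2-1/\rho)$.

- If $\tau<\tau_\star$, some estimator has $|R|$ bounded away from zero whp.
- If $\tau>\tau_\star$, every estimator has $R\to0$ in probability.

The first range is nonempty when $\rho>1$, which holds for every $\varepsilon<1/2$. In that case the threshold can also be read as a critical memory exponent. For a given window length, recovery is possible below $\mu_\star=1-\rho(\tau-1)/(\rho-1)$ and impossible above it.

### B. Typical histories

Below, $L$ is a fixed positive integer and $x\in(0,1)$ is fixed. Error terms $o(M)$ are uniform over the sets considered, and $C$ does not depend on $L$. Loops and double links count as cycles.

**Lemma 2.** Whp, every interval $J\subseteq[T]$ of length $LM$ has the following properties.

(a) Any set $U$ of bursts touches at most $C\sqrt{LM|U|}$ events of $J$.

(b) We have $v(J)-\nu(J)=o(M)$. The links of $J$, as a multigraph on $[n]$, contain only $o(M)$ edge-disjoint cycles.

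(c) At most $CM/L$ bursts touch events of $[T]$ on both sides of $J$.

(d) We have $\bigl|\Psi_J(x)/|J|-\Psi(x)\bigr|\le\eta_L$, where $\eta_L\to0$ as $L\to\infty$.

*Proof.* By Lemma 1(a), with probability $1-n^{-\omega(1)}$ every end in $[T]$ has burst size at most $\log^2n$ and age at most $M\log^2n$. Consider four statistics:

- the sum over bursts of $\min(\deg_J,\log^2n)^2$, where $\deg_J$ counts ends in $J$;
- the least number of bursts that meet every cycle of $\Gamma$ within $J$ of length at most $g$;
- the count in (c);
- $\Psi_J(x)$.

The first has mean at most $CLM$. By Lemma 1(b), the second has mean $o(M)$ if $g\to\infty$ slowly enough. The third has mean at most $2\sum_{s\ge LM}\mathbb P(\text{age}\ge s)\le CM/L$. The mean of the fourth is controlled by Lemma 1(c).

Except with probability $n^{-\omega(1)}$, the statistics are unchanged if we keep only the ends within $M\log^2n$ of $J$ and treat copies from outside as spontaneous. They then depend on $O(M\log^2n)$ independent choices. Changing one choice moves a subtree between two bursts, so it changes each statistic by $O(\log^4n)$. By the bounded differences inequality, a deviation of $M/\log n$ has probability $n^{-\omega(1)}$. A union bound over $J$ gives (c) and (d), and Cauchy–Schwarz gives (a).

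Given $\Gamma$, the number of bursts of $J$ that share their node with another burst of $J$ has mean at most $(2LM)^2/n=o(M)$. It concentrates in the same way, which proves the first part of (b). Together with the second statistic, this gives $o(M)$ bursts that touch every cycle of links in $J$ of length at most $g$. By (a) there are only $o(M)$ edge-disjoint cycles of this kind. There are at most $LM/g$ edge-disjoint longer ones. ∎

The next lemma limits the structure that aggregation can create by accident. It is the source of the exponent $a$.

**Lemma 3.** Whp, every $F\subseteq[T]$ with $|F|\le LM$ satisfies
$$v(F)-\nu(F)\le(2-a)\,c(F)+o(M).$$

*Proof.* Condition on $\Gamma$, with all degrees in $[T]$ at most $\log^2n$. A set with $c$ components is specified by one event from each component and by walks that traverse the components, of total length $O(M)$. Since $\binom Tc\le(T/M)^ce^M$, there are at most $(T/M)^ce^{O(M\log\log n)}$ such sets.

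Reveal the nodes of the at most $2LM$ bursts of one set in turn. The probability of at least $k$ repeats is at most $2^{2LM}(2LM/n)^k$. Take $k=\lceil(2-a)c+\eta M\rceil$ for a fixed $\eta>0$. By (2), the union bound is $(n/M)^{-\eta M+o(M)}$, even after summing over $c\le LM$. ∎

### C. Cores

The function $F\mapsto x|F|-v(F)$ is supermodular. It therefore has a unique largest maximizer among the subsets of $J$, which we call the *core* $C_J$. Supermodularity also gives $C_J\subseteq C_{J'}$ whenever $J\subseteq J'$.

The *extended core* $C_J^+$ consists of $C_J$ and those of the $M$ events following $J$ whose two bursts are both touched by $C_J$. For every $F\subseteq C_J^+$, optimality of $C_J$ gives
$$v(C_J^+)-v(F)\le v(C_J)-v(F\cap C_J)\le x\,|C_J^+\setminus F| . \tag{3}$$

A *cut* divides a set of events into two sides. A burst is *shared* if both sides touch it. We next show that extended cores have no weak cuts. The method is sprinkling [8], with the continuation of the process supplying the extra edges.

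**Lemma 4.** There is $\delta=\delta(L)>0$ such that, whp, the following holds for every interval $J\subseteq[T-M]$ of length $LM$. Every cut of $C_J^+$ with at least $2M$ events on each side has more than $\delta M$ shared bursts.

*Proof.* Condition on the process up to the end of $J$, and assume that Lemma 2(a,b) holds for $J$. Each component $F$ of $C_J$ has $x|F|\ge v(F)$, since otherwise deleting it would increase the objective. Each therefore contains a cycle, and so $c(C_J)=o(M)$.

Call a cut $(A,B)$ of $C_J$ *weak* if $|A|,|B|\ge M$ and its set $U$ of shared bursts has size at most $\delta M$. At a burst outside $U$, all events lie on the same side. The cut is therefore determined by $U$, the sides of the events touching $U$, and the side of one event in each component. Hence the number of weak cuts is at most
$$\sum_{u\le\delta M}\binom{2LM}{u}\,2^{C\sqrt{\delta L}\,M+o(M)}\le e^{\gamma(\delta)M},$$
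where $\gamma(\delta)\to0$ as $\delta\to0$.

Fix a weak cut. Call one of the next $M$ events a *bridge* if its first end copies from $A$ and its second from $B$. By (1), these events are bridges independently, each with probability at least $p=(1-\varepsilon)^2c_{L+1}^2$. The chance of fewer than $pM/2$ bridges is at most $e^{-pM/8}$. For small $\delta$, a union bound shows that whp every weak cut of every $J$ has at least $pM/2$ bridges.

Suppose that a cut of $C_J^+$ violates the lemma. Its restriction to $C_J$ is weak. Each bridge of that restriction lies in $C_J^+$, and it touches a shared burst whichever side it is on. By Lemma 2(a) with $L+1$ in place of $L$, at most $C\sqrt{\delta(L+1)}\,M$ events do so. For small $\delta$ this is a contradiction. ∎

## IV. Solution

### A. The estimator

A *history* consists of all choices of the process together with the permutation $\pi$.

**Algorithm 1** Disaggregation by posterior cores

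**Require:** Snapshot $Y$, parameters $x$ and $L$

**Ensure:** A timeline for the entries of $Y$

1. Draw a history from its conditional law given $Y$.
2. Divide its time range $[T-M]$ into consecutive intervals $J_1,J_2,\dots$ of length $LM$, ignoring the remainder.
3. Let $\Lambda$ list the entries in the cores of these intervals, in their sampled order.
4. Place all other entries in a single time step at the middle of $\Lambda$.

Step 1 is well defined, but we give no polynomial-time implementation of it.

**Theorem 2.** Assume (1) and (2), and suppose that the left derivative $\theta_-=\Psi'(a-)$ is positive. For every $\eta>0$ there are constants $x,L,K$ such that whp:

(i) $|\Lambda|\ge(\theta_--\eta)T$.

(ii) After discarding at most $\eta T$ entries of $\Lambda$, and possibly reversing it, any two entries whose sampled times differ by more than $KM$ are in their true order.

### B. Cores cannot be dispersed in time

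The sampled history has the same law as the true one, so whp both satisfy Lemmas 2–4. We identify the events of the two histories through the entries of $Y$. Primes mark quantities of the sampled history. The node count $\nu$ is common to both.

**Lemma 5.** Fix $0<x<a$ and $L$. There is an integer $K_L$ such that whp, for every sampled interval $J\subseteq[T-M]$ of length $LM$:

(a) $v(C'_J)\le v'(C'_J)+o(M)$.

(b) All but $4M$ entries of $C'_J$ have true times in a single interval of length $K_LM$.

The same holds with the two histories exchanged.

*Proof.* Let $F$ be the sampled extended core of $J$. Split $F$ into its components in the *true* burst graph. Let $F_2$ be the union of the tree components, and let $F_1=F\setminus F_2$.

Each component of $F_1$ contains a cycle of links, and all these links lie in one sampled interval of length $(L+1)M$. So $c(F_1)=o(M)$ by Lemma 2(b).

A tree with $k$ edges has $k+1$ vertices, and $k+1-(2-a)\ge ak$. Lemma 3 for the true history therefore gives
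$$\nu(F)\ge v(F_1)+a|F_2|-o(M).$$
On the other hand, (3) and Lemma 2(b) for the sampled history give
$$\nu(F)\le v'(F)\le v'(F_1)+x|F_2|\le\nu(F_1)+x|F_2|+o(M).$$
Since $\nu(F_1)\le v(F_1)$ and $x<a$, we obtain $|F_2|=o(M)$. Hence $c(F)=o(M)$, and Lemma 3 yields
$$v(F)-\nu(F)=o(M). \tag{4}$$
This bound passes to subsets of $F$. As $\nu\le v'$, part (a) follows.

Consider a cut of $F$ with at least $2M$ entries on each side. By Lemma 4 it shares more than $\delta M$ sampled bursts. By Lemma 2(b) it shares at least $\delta M-o(M)$ nodes, and by (4) it shares at least $\delta M-o(M)$ true bursts.

Part (b) is trivial if $|F|\le4M$. Otherwise set aside the first $2M$ and the last $2M$ entries of $F$ in true time. Suppose that the rest span more than $\ell^2M$ steps. Their span then contains an interval $J_0$ of length $\ell M$ with at most $(L+1)M/\ell$ entries of $F$.

Cut $F$ at the start of $J_0$. A shared true burst either touches an entry of $F$ in $J_0$ or touches events on both sides of $J_0$. By Lemma 2(c), there are at most $(2L+2+C)M/\ell$ such bursts. For a large constant $\ell$ this is less than $\delta M/2$, a contradiction. So we may take $K_L=\ell^2$.

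The last assertion holds because the two histories are exchangeable. ∎

### C. Proof of Theorem 2

Choose $0<x_0<x<a$ such that $\Psi(x)>0$ and
$$\frac{\Psi(x)-\Psi(x_0)}{x-x_0}>\theta_--\frac\eta2 .$$
For any interval $J$ we have $\Psi_J(x_0)\ge\Psi_J(x)-(x-x_0)|C_J|$. Lemma 2(d), applied at $x$ and $x_0$, therefore gives (i) for large $L$.

Write $C'_j$ for the sampled core of $J_j$. Take $L$ large enough that also $4/L\le\eta$ and, whp for all $j$,
$$x|C'_j|-v'(C'_j)\ge11M . \tag{5}$$

*Adjacent cores stay close.* Let $z_j$ be a median of the true times of $C'_j$, and put $W=K_{2L}M$. The sampled core of $J_j\cup J_{j+1}$ contains both $C'_j$ and $C'_{j+1}$, and each has more than $8M$ entries. Lemma 5(b) gives
$$|z_{j+1}-z_j|\le W. \tag{6}$$
It also shows that all but $4M$ entries of each $C'_j$ lie within $W$ of $z_j$. Discard the others, at most $4T/L$ in total.

*Distant cores stay apart.* We claim that, for a constant $k_0$,
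$$|z_i-z_j|\le2W\quad\Longrightarrow\quad|i-j|\le k_0 . \tag{7}$$
Choose a true interval $J\subseteq[T-M]$ of length $5W$ that contains every time of $[T-M]$ within $W$ of $z_i$ or $z_j$. Let $A$ be the set of entries of $C'_i$ with true time in $J$. Then $|A|\ge|C'_i|-5M$.

Write $f(F)=x|F|-v(F)$. By (5) and Lemma 5(a), $f(A)\ge5M$. Supermodularity and optimality of the true core $C_J$ give
$$|A\cap C_J|\ge f(A\cap C_J)\ge f(A)+f(C_J)-f(A\cup C_J)\ge5M .$$
So $C_J$ contains at least $5M$ entries with sampled time in $J_i$, and likewise for $J_j$.

Now apply Lemma 5(b) with the histories exchanged. All but $4M$ entries of $C_J$ have sampled times in one interval of length $O(M)$. That interval meets both $J_i$ and $J_j$, which proves (7).

*The order is global.* The pairs $(i,j)$ with $j-i>k_0$ form a connected set under unit changes of one index. On this set $|z_j-z_i|>2W$ by (7), while a unit change alters $z_j-z_i$ by at most $W$ by (6). The sign of $z_j-z_i$ is therefore constant on the set. The retained entries lie within $W$ of their medians, so (ii) holds with $K=(k_0+1)L$. ∎

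## V. Evaluation of the Optimal Rate

We now show that $\Lambda$ captures all the order that can be recovered. The argument is an area theorem, in the spirit of those in coding theory [7].

Write $H$ for entropy and $I$ for mutual information. Let $Y_t$ be the snapshot of $t$ consecutive events, and put
$$h(t)=H(Y_t)/t\le2\log n,\qquad g(t)=h(t)-h(t/2).$$
Throughout, $n/4\le t\le n^{O(1)}$. Adding one event changes $H(Y_t)$ by $O(\log n)$, so we ignore rounding. Let $b^{(k)}\in[k]^t$ record, for each entry, which of $k$ equal consecutive blocks contains its true time.

### A. Conservation of information

**Lemma 6.** For fixed $k$,
$$\frac{I(b^{(k)};Y_t)}t=h(t)-h(t/k)+O\Bigl(\frac{M\log n}t\Bigr), \tag{8}$$
$$g(2t)\le g(t)+O\Bigl(\frac{M\log n}t\Bigr). \tag{9}$$

*Proof.* We can make a fixed number of consecutive blocks independent by giving each its own independent past. Only ends whose root precedes their block are affected. By Lemma 1(a), the expected number of these is $O(M)$. Each changed entry can be described in $O(\log n)$ nats, so all entropies below change by $O(M\log n)$. We may thus assume that the blocks are independent.

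Given $b^{(k)}$, the list $Y_t$ consists of $k$ independent shuffled blocks. Hence $H(Y_t\mid b^{(k)})=kH(Y_{t/k})$, which is (8).

For (9), divide $2t$ events into four independent quarters. Let $b$ record the half of each entry, and let $q$ record the parity of its quarter. Then
$$I(b;Y_{2t})\le I(b;q)+I(b;Y_{2t}\mid q).$$
The first term is $\log\binom{2t}t-2\log\binom t{t/2}=O(\log t)$. Given $q$, we have two independent problems, each mixing two blocks of length $t/2$. By (8), the second term is $2t\,g(t)+O(M\log n)$. ∎

By (8), the information that a snapshot holds about its two halves equals the entropy gained by merging them. The total gain over all scales is limited.

**Lemma 7.** If $n/4\le t\le n$, then
$$h(t)\ge2\log n-\Psi(1)\log(n/M)-o(\log n).$$

*Proof.* Let $X=(e_1,\dots,e_t)$. Two copying ends of the same event choose the same burst with probability $O(1/M)$, by (1) and Lemma 1(a). They therefore choose the same node with probability $O(1/M)$.

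Entropy is at least minus the logarithm of the collision probability. By Jensen's inequality, the node of a copying end thus has entropy at least $\log M-O(1)$ given the past. Conditioning also on which ends are spontaneous, the chain rule gives
$$H(X)/t\ge2\varepsilon\log n+2(1-\varepsilon)\log M-O(1).$$

We next bound $H(\pi\mid Y_t)$. Whp, every burst has size at most $\log^2n$, every end has age at most $M\log^2n$, and every node carries at most $\log n$ bursts. On this event, describe $\pi$ along a rooted spanning tree of the events in each component of the burst graph:

- Mark the roots, at cost $O(t)$, and give the time of each root.
- For every other entry, identify its parent among the at most $2\log^3n$ entries that share a node with it.
- Give its time difference from that parent, which is at most $M\log^2n$ in absolute value.

The exceptional event costs $o(t\log n)$. With $c_0=\Psi(1)-1+2\varepsilon$, Lemma 1(c) gives
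$$H(\pi\mid Y_t)/t\le c_0\log n+(1-c_0)\log M+o(\log n).$$
Substitute both bounds into $H(Y_t)=H(X)+\log t!-H(\pi\mid Y_t)$. ∎

From now on, apply Theorem 2 with $\eta\to0$ slowly enough that its conclusions still hold whp and $KM=o(T)$. If $\theta_-=0$, take $\Lambda$ to be empty.

Let $\mathcal O$ consist of $Y$, the list $\Lambda$ with its sampled times, and the internal randomness of any estimator under consideration. Given $Y$, this is independent of $\pi$. Write $b=b^{(k)}$, and let $b_\Lambda$ be its restriction to $\Lambda$.

**Lemma 8.** Suppose that $\theta=\Psi'(a)$ exists, and let $k\ge2$ be a fixed power of two. Then
$$H(b_\Lambda\mid\mathcal O)=o(T),\qquad H(b\mid\mathcal O)=(1-\theta)T\log k+o(T),$$
and $|\Lambda|/T\to\theta$ in probability.

*Proof.* By Theorem 2(ii), whp $b_\Lambda$ is described by a reversal bit, $k-1$ cut points in the list, and $o(T)$ corrections. This proves the first assertion. Since $H(b)=T\log k-o(T)$, it follows that
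$$I(b;Y)\ge\mathbb E|\Lambda|\log k-o(T)\ge\Psi'(a-)\,T\log k-o(T). \tag{10}$$
This inequality holds at every exponent $\tau>1$, with no differentiability assumption.

For $s\ge1$, define
$$a(s)=\frac{2-\mu-s}{1-\mu},\qquad t_s=T\cdot2^{\lfloor\log_2(n^s/T)\rfloor},\qquad g_n(s)=\frac{g(t_s)}{\log2}.$$
By (8), $-o(1)\le g_n\le1+o(1)$ uniformly on bounded ranges of $s$. By (8) and (10) with $k=2$,
$$\liminf_n g_n(s)\ge\Psi'\bigl(a(s)-\bigr)\qquad(s>1). \tag{11}$$
Let $S=\tau+1$. The values of $g$ at successive dyadic scales telescope, so Lemma 7 gives
$$\int_1^Sg_n(s)\,ds=\frac{h(t_S)-h(t_1)}{\log n}+o(1)\le(1-\mu)\Psi(1)+o(1).$$
Since $a(1)=1$ and $a(S)<0$, we also have
$$\int_1^S\Psi'(a(s))\,ds=(1-\mu)\Psi(1).$$

The lower bound (11) therefore uses up the whole integral. For any interval $Q\subseteq[1,S]$, Fatou's lemma on its complement gives
$$\limsup_n\int_Qg_n(s)\,ds\le\int_Q\Psi'(a(s))\,ds .$$

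Take $Q=[\tau-2\beta,\tau-\beta]$ for a small $\beta>0$. Iterating (9) over $O(\log n)$ scales accumulates an error $O(M\log^2n/n)=o(1)$. Hence $g(T)/\log2\le g_n(s)+o(1)$ uniformly on $Q$. Averaging over $Q$ and letting $\beta\to0$ yields $\limsup g(T)\le\theta\log2$.

The same bound holds for $T/2,T/4,\dots,2T/k$. By (8), $I(b;Y)\le\theta T\log k+o(T)$, so both inequalities in (10) are asymptotic equalities. This gives the second assertion and $\mathbb E|\Lambda|/T\to\theta$. Together with Theorem 2(i), it gives the third. ∎

### B. Proof of Theorem 1

Fix a power of two $k\ge2$, and condition on $(\mathcal O,b_\Lambda)$. Let $\mathbb Q$ give independent uniform labels in $[k]$ to the entries outside $\Lambda$. By Lemma 8, the expected relative entropy of their actual labels with respect to $\mathbb Q$ is
$$\mathbb E(T-|\Lambda|)\log k-H(b\mid\mathcal O,b_\Lambda)=o(T).$$

Recall the entropy inequality
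$$\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\Vert\mathbb Q)+\log2}{\log(1/\mathbb Q(E))}.$$
It shows that events of $\mathbb Q$-probability $e^{-\Omega(T)}$ have actual probability $o(1)$. Consider any statistic that changes by $O(1/T)$ when one label changes. By the bounded differences inequality, it is whp within $o(1)$ of its $\mathbb Q$-mean.

Apply this first to the label frequencies. The unlisted entries are asymptotically equidistributed among the $k$ blocks. The blocks have equal sizes, so the listed entries are equidistributed too.

Apply it next to
$$R_k=\binom T2^{-1}\sum_{i<j}\operatorname{sgn}(s_j-s_i)\operatorname{sgn}(b_j-b_i),$$
which satisfies $|R-R_k|\le1/k$. Up to $o(1)$, the $\mathbb Q$-mean of $R_k$ has three parts.

1. Pairs of unlisted entries contribute zero.
2. Pairs of listed entries contribute at most $\theta^2$ in absolute value.
3. Mixed pairs form a fraction $2\theta(1-\theta)$ of all pairs. If the listed entry is in block $j$, the expected sign has absolute value $|k+1-2j|/k$. This averages to $1/2$ over $j$, so mixed pairs contribute at most $\theta(1-\theta)$ in absolute value.

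Thus every estimator has $|R|\le\theta+1/k+o(1)$ whp.

For Algorithm 1, orient $\Lambda$ as in Theorem 2. All but $o(T^2)$ listed pairs are in true order, so they contribute at least $\theta^2-1/k-o(1)$. By equidistribution, the first half of $\Lambda$ agrees, up to $o(T)$ entries, with the listed entries in blocks $1,\dots,k/2$. The unlisted entries are placed between the two halves, so mixed pairs contribute $\theta(1-\theta)-o(1)$. Hence $|R|\ge\theta-2/k-o(1)$ whp. Letting $k\to\infty$ proves both claims. ∎

### C. Proof of Corollary 1

If $\tau>\tau_\star$, then $a<1/\rho$. So $\Psi$ vanishes near $a$, and Theorem 1 applies with $\Psi'(a)=0$.

If $\tau<\tau_\star$, then $\Psi(a)>0$, and convexity gives $\theta_->0$. Use the list of Theorem 2, and send each unlisted entry by a fair coin to a step before or after the whole list. Pairs involving an unlisted entry contribute zero on average, and hence $o(1)$ whp by bounded differences. Therefore $|R|\ge\theta_-^2-o(1)$ whp. ∎

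## VI. Related Work

Timeline optimization was introduced for aggregation in [2] and extended to disaggregation and network growth in [1]. The guarantees in those papers concern a likelihood objective rather than distance from the true timeline. Magner, Kaminski and Bogdanov [3] prove statistical guarantees for oversampled cascades on Erdős–Rényi graphs, and leave general distortion open.

Network archaeology studies the recovery of arrival order from a snapshot. Rigorous results [10]–[12] treat long-memory models in which each node arrives once, so that degree or centrality indicates age. Young et al. [9] identify a recoverability transition as the attachment exponent varies. In our model the process is stationary, nodes recur, and the transition depends on the memory and the window length. Copying with decaying memory was studied in [14], and recursive trees with limited memory in [13]. We know of no earlier threshold or exact optimal accuracy for ordering the links of a decaying-degree process.

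The closest work in technique concerns other inference problems. Ding and Du [15] express the threshold for matching correlated random graphs through a densest subgraph, and Du [16] relates the recoverable fraction to balanced loads. Lee, Pernice, Rajaraman and Zadik [17] describe the recovery of a subgraph planted in an Erdős–Rényi graph through its successive dense layers. The principle that dense layers are the recoverable ones comes from this line of work. Recovery of a hidden one-dimensional geometry is studied in [18].

Our setting has no second graph, no known template and no independent background noise: each period of the process is hidden by all the others. The recovered pieces must also be assembled into one global order. Lemmas 4 and 5 carry out the assembly, and Lemmas 6–8 obtain the converse by treating the window length as the noise parameter.

## VII. Conclusion

For stationary linear preferential attachment with decaying memory, in the scaling (2), we have found the coarsest resolution at which a timeline survives aggregation. Outside countably many exponents, the optimal net decision rate is $\Psi'(a)$, up to reversal. Within the class (1), the answer depends on the length of the memory but not on the shape of its decay.

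Two questions remain. Our estimator samples from a posterior, and we do not know whether any polynomial-time method achieves a positive rate when $\tau>1$. Our proofs also use the independent copying representation of linear attachment, so other exponents $\alpha$ will require a different analysis of the burst graph.
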